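# Learning Moral Graphs of Bayesian Networks for Mixed Data in Nearly Quadratic Time without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The moral graph records the Markov blankets of a Bayesian network. For mixed data, the p-learning algorithm of Xu, Jia, and Liang recovers it with $O(p^2)$ tests, provided that the distribution is faithful, pairwise, and sparse and has a controlled covariance spectrum. Networks with logistic nodes are generally not pairwise, and generic methods that avoid faithfulness cost a power of $p$ that grows with the number of parents. We remove all four requirements for logistic and linear gaussian networks of bounded width. If every moral edge has conditional strength at least $\gamma$, then $n\gtrsim\gamma^{-2}\log(np)$ observations and $p^2n^{O(\log^6(1/\gamma))}$ operations suffice, whatever the numbers of parents and children. The cost is $p^{2+o(1)}$ when $\log p$ is a power of $n$. A second algorithm, whose cost depends on the local family sizes, attains the optimal term $\gamma^{-1}\log p$ in the sample size. For signals of order $n^{-\kappa}$ and $\log p=O(n^\delta)$, it extends consistency from $\delta<(1-2\kappa)/2$ to the sharp range $\delta<1-2\kappa$.

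## 1. Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG). Its moral graph joins each node to its parents, its children, and its spouses, and it is the usual starting point for constraint-based learning. We study its recovery from $n$ independent observations of $p$ binary and continuous variables, where $p$ may be exponentially large.

Xu, Jia, and Liang (2019) proposed the p-learning algorithm for this problem. It screens marginal associations, adds possible spouses once, and then tests each pair. Their theorem 2 proves consistency when the distribution is faithful and has the pairwise form of Lee and Hastie (2015), the largest covariance eigenvalue grows slowly, and the nonzero regression coefficients are at least of order $n^{-\kappa}$ for all conditioning sets of size $O(n/\log n)$. It allows $\log p=O(n^\delta)$ and blankets of size $O(n^b)$ for

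$$\delta,\ b<(1-2\kappa)\alpha/(\alpha+2).\tag{1.1}$$

The tail exponent $\alpha$ is at most 2 once a gaussian node is present. The pairwise form is a real restriction. A logistic node with a gaussian parent, as in their simulations, already violates it.

Other methods fall into three groups. The first uses conditional independence tests under faithfulness (Kalisch & Bühlmann, 2007), or weakens faithfulness by searching over sets of variables (Lee, Krishnamoorthy, & Piatkowski, 2026).

The second treats the network as a Markov random field. Discrete pairwise fields of bounded width can be learned in about $p^2$ time without faithfulness (Bresler, 2015; Klivans & Meka, 2017; Wu, Sanghavi, & Dimakis, 2019). However, a logistic node with $d_0$ parents creates interactions of order $d_0$, for which the cost is $p^{\Theta(d_0)}$ (Klivans & Meka, 2017; Hamilton, Koehler, & Moitra, 2017; Chandrasekaran & Klivans, 2024). For general fields, Klivans and Meka relate this cost to the difficulty of learning sparse parities with noise.

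The third uses additional structure, such as incoherence (Barik & Honorio, 2018) or conditions that reveal the ordering of the nodes (Ghoshal & Honorio, 2018; Gao & Aragam, 2021). Deng, Lee, and Aragam (2026) study generalized linear DAGs through a nonconvex penalized likelihood.

In this paper, we show that the exponent of $p$ need not depend on the number of parents. The idea is to repeat the spouse amendment of p-learning until it stabilizes. Every nonlinear term in the regression of a node belongs to one of its children. Once the children have found supersets of their blankets, these terms can be located without searching over subsets of all $p$ variables. Correctness therefore spreads from children to parents. Unlike methods that remove sinks one at a time, ours never has to recognize a sink, and the DAG need not be identifiable. A sparsification theorem then handles arbitrary numbers of parents.

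We assume bounded width, as the second group does, in place of the curvature conditions of Xu et al. We also assume subgaussian tails and binary discrete variables. For pairwise distributions, the width condition can be relaxed.

Section 2 describes the model. Section 3 gives the algorithms and their guarantees. Section 4 contains examples and a lower bound, and section 5 concludes. The consistency proofs are in the appendix.

## 2. A Brief Review of Bayesian Networks for Mixed Data

Each $X_i$ is either continuous or takes values in $\{0,1\}$. Write $A(u)=\log(1+e^u)$ and $\sigma=A'$. Suppose that each continuous node follows a gaussian linear regression on its parents and each binary node follows a logistic regression. Multiplying the conditional densities gives a log density

$$F(x)=\text{const}+\vartheta^Tx+\tfrac12x^T\Theta x-\sum_{k\in K}A(b_k+w_k^Tx).\tag{2.1}$$

Here $\Theta=(\theta_{ij})$ is symmetric, $K$ is a set of binary nodes, and $Pa(k)=\operatorname{supp}(w_k)$. The pairwise model is the case $K=\emptyset$.

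Let $G$ be the moral graph and $S_i$ the set of neighbors of $i$. Define

$$Ch(i)=\{k\in K:i\in Pa(k)\},\qquad U_i=\bigcup_{k\in Ch(i)}Pa(k)\setminus\{i\},$$

$$d=\max_i|S_i|,\qquad d_0=\max_{k\in K}|Pa(k)|,\qquad q=\max_i\sum_{k\in Ch(i)}|Pa(k)|.$$

Then $d_0\le q\le d^2$, and $d_0=q=0$ in the pairwise model.

We treat both types of nodes by logistic regression, using a form of conditional noise-contrastive estimation (Ceylan & Gutmann, 2018). For a binary node, put $Y_i=X_i$. For a continuous node, let $Y_i\in\{0,1\}$ be an independent fair coin, drawn afresh for each observation. Let $e_i$ be the $i$th unit vector, and put

$$Z^i=X-Y_ie_i,\qquad D_if(z)=f(z+e_i)-f(z).$$

Let $\mathcal G_i$ be generated by $Z^i$ and $(Y_j)_{j\ne i}$. Bayes's theorem gives $P(Y_i=1\mid\mathcal G_i)=\pi_i:=\sigma(f_i(Z^i))$, where

$$f_i(z)=D_iF(z)=\vartheta_i+\frac{\theta_{ii}}2+\sum_j\theta_{ij}z_j-\sum_{k\in Ch(i)}w_{ki}\int_0^1\sigma(b_k+sw_{ki}+w_k^Tz)\,ds.\tag{2.2}$$

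Write $\rho_i=Y_i-\pi_i$ for the residual. The strength of a set $M\subseteq S_i$ is

$$\Delta_i(M)=E\operatorname{Var}(\pi_i\mid Z^i_{-M}),$$

the least mean squared error in predicting $\pi_i$ without the variables in $M$.

We have $\Delta_i(\{j\})=0$ exactly when $X_i$ and $X_j$ are independent given all other variables. Only one direction, for continuous $X_i$, needs comment. If $\Delta_i(\{j\})=0$, the change in $F$ caused by changing $x_j$ is periodic in $x_i$. Its derivative has a limit at infinity by equation 2.1, so the change is constant in $x_i$.

## 3. Learning High-Dimensional Moral Graphs

### 3.1 The Propagation Algorithms

Even when a small superset of $Pa(k)$ is known, enumerating the possible vectors $w_k$ takes time exponential in $d_0$. The next theorem shows that very sparse vectors are enough. The bound of 2 on the coefficients is essential, because it keeps the statistical cost unchanged.

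**Theorem 1.** *Let $\lambda,R\ge1$, $0<\epsilon<1$, and $r=\lceil2\lambda R\log(6\lambda R/\epsilon)\rceil$. For every $b$ and every $w$ with $\|w\|_1\le\lambda$, there is a finite sum*

$$\phi(z)=\sum_l\alpha_l\,\sigma(b+\omega_l^Tz),\qquad\sum_l|\alpha_l|\le2,$$

*such that $|\phi(z)-\sigma(b+w^Tz)|\le\epsilon$ whenever $|z_j|\le R$ for all $j\in\operatorname{supp}(w)$. Each $\omega_l$ has $\|\omega_l\|_1\le\lambda$ and at most $16r^4$ nonzero entries, all in $\operatorname{supp}(w)$.*

**Proof.** Put $H=\lambda R$. Bernstein's theorem states that a function analytic and bounded by 1 in the ellipse with foci $\pm1$ and semiaxis sum $\varrho$ is within $2\varrho^{-r}/(\varrho-1)$ of a polynomial of degree $r$ on $[-1,1]$ (Trefethen, 2013, theorem 8.2). Since $|\sigma|\le1$ on the strip $|\operatorname{Im}u|\le\pi/2$, it applies to $\sigma(b+Hu)$ with $\varrho=1+1/H$. Hence some polynomial $P$ of degree at most $r$ satisfies $|P(u)-\sigma(b+u)|\le\epsilon/3$ on $[-H,H]$.

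Let $\omega$ equal $\lambda\operatorname{sgn}(w_j)e_j$ with probability $|w_j|/\lambda$, and zero with the remaining probability. Let $\bar\omega_m$ be the mean of $m$ independent copies. Summing over the partitions $\mathcal P$ of $\{1,\dots,s\}$ gives

$$E(\bar\omega_m^Tz)^s=\sum_{\mathcal P}\frac{m(m-1)\cdots(m-|\mathcal P|+1)}{m^s}\prod_{I\in\mathcal P}E(\omega^Tz)^{|I|}.$$

Thus $EP(\bar\omega_m^Tz)=Q_z(1/m)$ for a polynomial $Q_z$ of degree at most $r$, with $Q_z(0)=P(w^Tz)$.

Put $N=4r^2$. Every point of $[0,1/N]$ is within $N^{-2}$ of a point $1/m$ with $N\le m\le N^2$. On this interval, Markov's inequality gives $\|Q'\|_\infty\le2r^2N\|Q\|_\infty$ for each polynomial $Q$ of degree at most $r$. Therefore

$$|Q(0)|\le\|Q\|_\infty\le2\max_{N\le m\le N^2}|Q(1/m)|.$$

By the Hahn-Banach theorem, there are numbers $c_m$ with $\sum|c_m|\le2$ and $Q(0)=\sum c_mQ(1/m)$ for all such $Q$. Take $\phi(z)=\sum c_mE\sigma(b+\bar\omega_m^Tz)$. For the stated $z$, both $w^Tz$ and $\bar\omega_m^Tz$ lie in $[-H,H]$, so the error is at most $\epsilon/3+2\epsilon/3$. □

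The sampling is Maurey's (Pisier, 1981), which alone gives sparsity polynomial in $1/\epsilon$. Extrapolation with small coefficients has been used in Hamiltonian simulation (Low, Kliuchnikov, & Wiebe, 2019), and this use of Markov's inequality follows Ehlich and Zeller (1964).

We now define the parts shared by the two algorithms. Let $\mathbb P_n$ denote the sample mean, and put

$$L_i(f)=\mathbb P_n\{A(f(Z^i))-Y_if(Z^i)\},\qquad\Gamma=n^{-2}\mathbb Z\cap[-2\lambda,2\lambda].$$

- *Descent* on an objective starts with all coefficients zero. It resets one coefficient at a time to a value in $\Gamma$, as long as some such move lowers the objective by at least $n^{-4}$.
- A *dictionary* is a finite list of functions, called atoms. For a combination $h=\sum\alpha_\phi\phi$ of atoms, put $|h|_1=\sum|\alpha_\phi|$. Let $V(h)$ be the set of variables in its atoms with nonzero coefficients.
- The *Lasso fit* at node $i$ is the result of descent on $J_i(h)=L_i(h)+\mu|h|_1$.
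- A *ridge of order $t$ on $W$* is a function $\sigma(b+w^Tz)$ with parameters in $\Gamma$, where $\|w\|_1\le\lambda$ and $w$ has at most $t$ nonzero entries, all in $W$.

Each node $k$ keeps a candidate set $W_k$. The dictionary $\mathcal D_i(t)$ contains $1,z_1,\dots,z_p$ and all ridges of order $t$ on those $W_k$ that currently contain $i$.

**Algorithm 1: Blanket Propagation**

a. *Initialization.* Set $W_i=\emptyset$ and $s_i=\log2$ for all $i$. Place all nodes in a queue.

b. *Repeated spouse amendment.* While the queue is nonempty, remove a node $i$ and compute its Lasso fit $h$ on $\mathcal D_i(t)$. If $J_i(h)\le s_i-\mu$, set $s_i=J_i(h)$ and $W_i=V(h)\setminus\{i\}$, and add the nodes of $W_i$ to the queue.

c. *Screening for the moral graph.* For each $i$ and $j\in W_i$, compute the Lasso fit $h$ on the atoms of $\mathcal D_i(t)$ that do not involve $z_j$. Join $i$ and $j$ if $J_i(h)>s_i+\gamma/2$.

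The second algorithm spends more computation to detect weaker edges. An *offset* for node $i$ is a possibly empty list of triples $(T_l,b_l',w_l')$ with parameters in $\Gamma$ such that

$$i\in T_l,\quad\operatorname{supp}(w_l')\subseteq T_l,\quad\sum_l|T_l|\le q,\quad|b_l'|+\|w_l'\|_1\le\lambda,\quad\sum_l|w_{li}'|\le\lambda.$$

It defines the function $g(z)=-\sum_lD_i\{A(b_l'+w_l'^Tz)\}$. It is *reachable from $V$* if for each $l$ there is a node $k\in V\cup T_1\cup\dots\cup T_{l-1}$ with $T_l\subseteq W_k$.

A *model* is a function $f=g+a_0+\sum_{j\ge1}a_jz_j$ with all $a_j\in\Gamma$. Its support and score are

$$S(f)=\Big(\bigcup_lT_l\cup\{j\ge1:a_j\ne0\}\Big)\setminus\{i\},\qquad Q_i(f)=L_i(f)+\tau|S(f)|.$$

**Algorithm 2: Model Propagation**

Start with $\hat f_i=0$ and $W_i=\emptyset$ for all $i$, and with all nodes in a queue. While the queue is nonempty, remove a node $i$ and perform the following steps.

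a. *Screening for children.* For each binary $k$ with $i\in W_k$ whose stored model has $\|a\|_1\le\Lambda$, add to $\mathcal D_i(q)$ the atom
$$u_k(z)=z_k-\sigma(\hat f_k(z-z_ke_k)),$$
whose variables are $W_k\cup\{k\}$. Compute the Lasso fit $h$.

b. *Screening for the other neighbors.* For each offset reachable from $V(h)$, run descent on $Q_i$ over $a_0,\dots,a_p$. Let $f$ be the resulting model of least score.

c. *Update.* If $Q_i(f)\le Q_i(\hat f_i)-\tau/4$, set $\hat f_i=f$ and $W_i=S(f)$, and add the nodes of $W_i$ to the queue.

At termination, join each $i$ to the nodes of $W_i$.

The descent in step b is a version of forward-backward selection (Zhang, 2011; Jalali, Johnson, & Ravikumar, 2011).

### 3.2 Consistency of the Propagation Algorithms

Fix a positive integer $\lambda$, and let $0<\gamma\le1/4$. We use the following conditions.

**A.** *Model.* The log density is given by equation 2.1. In some unknown ordering, each $k\in K$ follows all nodes of $Pa(k)$. The graph $G$ contains all pairs $i\ne j$ with $\theta_{ij}\ne0$ and all pairs within each set $Pa(k)\cup\{k\}$, $k\in K$.

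**B.** *Width.* For all $i$ and all $k\in K$,
$$|\vartheta_i|+\sum_j|\theta_{ij}|\le\lambda,\qquad\sum_{l\in K}|w_{li}|\le\lambda,\qquad|b_k|+\|w_k\|_1\le\lambda.$$

**C.** *Tails.* $E\exp(X_i^2/\lambda^2)\le2$ for all $i$.

**D.** *Identifiability.* $\Delta_i(\{j\})\ge\gamma$ for all $i$ and $j\in S_i$.

For a network as in section 2, condition B holds if the intercepts and the absolute sums of the weights entering and leaving each node are bounded, and the gaussian noise variances are bounded below. Condition D concerns only dependence given all other variables. It permits arbitrary cancellations for smaller conditioning sets.

In counting operations, we give unit cost to real arithmetic, exponentials, and logarithms.

**Theorem 2.** *Assume conditions A to D. There are constants $c_0,C_0>0$, depending only on $\lambda$, with the following property. Run algorithm 1 with $\mu=c_0\gamma$ and with either $t=d_0$ or $t=\lceil C_0\log^6(1/\gamma)\rceil$. If*

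$$n\ge C_0\,\gamma^{-2}\log(np),$$

*then it returns $G$ with probability at least $1-1/(np)$, using $p^2n^{O(t+1)}$ operations.*

For algorithm 2, we measure the signal per omitted variable, as Shen, Pan, and Zhu (2012) do in regression.

**D′.** $\Delta_i(M)\ge|M|\gamma$ for all $i$ and $M\subseteq S_i$.

Condition D implies D′ with $\gamma/d$ in place of $\gamma$. Often this factor is not lost. By lemma 4, D′ holds with $\gamma=c\beta^2$, where $c>0$ depends only on $\lambda$, whenever $|E\rho_i\rho_j|\ge\beta$ on every edge.

**Theorem 3.** *Assume conditions A, B, C, and D′. There are constants $c_0,C_0,\Lambda>0$, depending only on $\lambda$, with the following property. Run algorithm 2 with $\tau=c_0\gamma$ and $\mu=\sqrt\tau$. If*

$$n\ge C_0\,\gamma^{-1}\{\log p+(d+q+1)\log n\},$$

*then it returns $G$ with probability at least $1-1/(np)$, using $p^2n^{O(q+1)}$ operations. When $K=\emptyset$, condition B may be replaced by*

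$$\|\Theta\|_{\rm op}\le\lambda,\qquad|\vartheta_i|\le\lambda,\qquad E|(\Theta X)_i|\le\lambda\quad\text{for all }i.\tag{3.1}$$

To compare these results with equation 1.1, let $\log p\asymp n^\delta$ with $\delta>0$, and let $\gamma\asymp n^{-2\kappa}$. This is the scale used by Xu et al. In the pairwise model, the coefficient of $X_j$ in the full regression of $X_i$ has absolute value at most $\lambda^2|\theta_{ij}|$. By lemma 4, their lower bound on these coefficients therefore gives D′ with $\gamma\asymp n^{-2\kappa}$.

| | Xu et al., $\alpha=2$ | Theorem 2 | Theorem 3 |
|---|---|---|---|
| Distribution | pairwise | equation 2.1 | equation 2.1 |
| Faithfulness | required | no | no |
| Bound on largest covariance eigenvalue | required | no | no |
| Width bound | no | required | if $K\ne\emptyset$ |
| Dimension | $\delta<(1-2\kappa)/2$ | $\delta<1-4\kappa$ | $\delta<1-2\kappa$ |
| Separate sparsity condition | $d=O(n^b)$, $b<(1-2\kappa)/2$ | none | $d+q=O(n^b)$, $b<1-2\kappa$ |
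| Operations | $p^{2+o(1)}$ | $p^{2+o(1)}$ | $p^{2+o(1)}$ if $q\log n=o(\log p)$ |

Since $q\le d^2$, theorem 3 covers every pair $(\delta,b)$ in the first column, including for networks that are not pairwise.

## 4. Examples

### 4.1 An Unfaithful Network

Let $X$ be gaussian in five dimensions, with unit variances, $\operatorname{Cov}(X_j,X_{j+1})=1/3$, and all other covariances zero. The inverse covariance has no zero entry, so $G$ is complete and our conditions hold with fixed $\lambda$ and $\gamma$. Even with exact tests, p-learning tests $X_1$ against $X_5$ given $(X_2,X_3)$. It deletes this edge, because $X_5$ is independent of $(X_1,X_2,X_3)$.

### 4.2 Many Parents

Consider disjoint families, each with one logistic child, zero intercept, and $d_0\ge2$ independent fair binary parents of weight $1/d_0$. For two parents in a family, $-D_jf_i\asymp d_0^{-2}$ on the sample space, so $\gamma\asymp d_0^{-4}$. Thus our conditions allow the number of parents to be a power of $n$. For every network satisfying A to D at this signal level, theorem 2 gives a cost of $p^2n^{O(\log^6d_0)}$, compared with $p^{\Theta(d_0)}$ for the generic methods.

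### 4.3 Sharpness of the Sample Size

We apply Fano's inequality in the usual way (see Ghoshal & Honorio, 2017). Let $\gamma\le1/16$ and $p\ge3$. Choose $j\in\{2,\dots,p\}$. Let $X_j$ agree with $X_1$ with probability $1/2+\sqrt\gamma$, and let all variables other than $X_j$ be independent fair bits, with $X_j$ depending only on $X_1$.

These $p-1$ networks have different moral graphs. They satisfy A, B, C, and D′ with $K=\emptyset$ and $\lambda=4$. Each has chi-squared divergence $4\gamma$ from the uniform law, and hence Kullback-Leibler divergence at most $4\gamma$. Every estimator therefore errs on one of them with probability at least

$$1-\frac{4n\gamma+\log2}{\log(p-1)}.$$

So the term $\gamma^{-1}\log p$ in theorem 3 is necessary, and uniform consistency is impossible for $\delta>1-2\kappa$.

## 5. Discussion

The higher-order interactions of a logistic network are easier to find than those of a general Markov random field, because each one has an observed child that points to it. This gives moral graph recovery in nearly quadratic time without faithfulness and without a fixed bound on the degrees.

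The algorithms are designed for analysis. Their polynomial factors are large, their tuning uses $\lambda$ and $\gamma$ (and $q$ for algorithm 2), and we have not tested them numerically. We do not know whether the quasi-polynomial factor in theorem 2 can be made polynomial, or whether one algorithm can combine its running time with the sample size of theorem 3.

## Appendix: Consistency of Moral Graph Learning

Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda$. We choose $c_0$ small first, then the constant $B$ below, and finally $C_0$ large. Put

$$L_i^*=L_i(f_i),\qquad\mathcal R_i(f)=E\{\sigma(f(Z^i))-\pi_i\}^2,\qquad\ell_{ij}=\sum_{k\in K}|w_{ki}w_{kj}|.$$

Then $\sum_j\ell_{ij}\le\lambda^2$ and $|\partial f_i/\partial z_j-\theta_{ij}|\le\ell_{ij}$. Also, $EX_j^2\le\lambda^2$. Comparing $\pi_i$ with its value at $z_j=0$ gives $\sqrt\gamma\le\lambda(|\theta_{ij}|+\ell_{ij})$ for $j\in S_i$. Hence

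$$|\theta_{ij}|\ge\sqrt\gamma/\lambda\ \text{ for }j\in S_i\setminus U_i,\qquad d\le C\gamma^{-1/2}\ \text{ under B}.\tag{A.1}$$

In both theorems, $d\le n$ and $n^{-1/2}\le\mu\le1$.

*Running time.* A Lasso fit has $|h|_1\le1/\mu\le n$, so it uses at most $n^3$ atoms. An offset has $|g|\le\lambda$, so $L_i(g)\le\lambda+1$. Every model produced by descent therefore satisfies

$$\tau\,\Big|S(f)\setminus\bigcup_lT_l\Big|\le\lambda+1,\qquad\text{and hence}\quad|S(f)|\le n.\tag{A.2}$$

Thus all candidate sets have size $n^{O(1)}$. Each node is updated $O(n)$ times, since its stored score is nonnegative and falls by at least $\mu$ or $\tau/4$ at each update. There are therefore $pn^{O(1)}$ visits, and $pn^{O(1)}$ final fits in algorithm 1.

A dictionary has $pn^{O(t+1)}$ atoms, with $t=q$ in algorithm 2. At most $n^{O(q+1)}$ offsets are reachable at a visit, and a descent makes at most $Cn^4$ moves. This gives both operation counts.

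We next isolate the propagation argument.

**Lemma 1.** *In either algorithm, suppose that "settled" is a property of the stored state of a node such that:*

*i. A settled node stays settled and has $W_i\supseteq S_i$.*

*ii. If all nodes of $Ch(i)$ are settled, a visit to $i$ leaves $i$ settled.*

*Then all nodes are settled at termination.*

**Proof.** Otherwise, let $i$ be the last unsettled node in the ordering. Every $k\in Ch(i)$ is settled at termination. It was not settled initially, because $i\in S_k$ and $W_k$ was empty. The update that settled it put $i$ in the queue. So $i$ was visited after all of $Ch(i)$ had settled; if $Ch(i)$ is empty, take its first visit. This contradicts i and ii. □

The dictionaries depend on the data and may contain wrong proposals from unsettled nodes. We therefore need deviation bounds that cover all possible atoms.

Fix $B\ge4\lambda$. For a class $\mathcal H$, let $\langle\mathcal H\rangle$ be the pointwise closure of its linear combinations with absolute coefficient sum at most $B$. Define

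$$\mathcal H_0=\{1,z_1,\dots,z_p\},\qquad\mathcal H_{m+1}=\mathcal H_m\cup\sigma\circ\langle\mathcal H_m\rangle.$$

Let $\mathcal B$ consist of $\sigma\circ\langle\mathcal H_2\rangle$ and the binary coordinates. Ridges belong to $\mathcal H_1$, and $f_i\in\langle\mathcal H_1\rangle$. Put $R=1+\lambda\sqrt{\log(2(d+1)/\mu)}$.

**Lemma 2.** *Assume A to C and either sample size condition. Let $\zeta=C_B\sqrt{\log(np)/n}$, for a large constant $C_B$ depending on $B$ and $\lambda$. With probability at least $1-1/(2np)$, the following hold for all $i$ and all $k\in K$:*

*i. $\mathbb P_nX_i^2\le2\lambda^2$. This part needs only condition C.*

*ii. $|(\mathbb P_n-E)TT'|\le\zeta$ whenever each of $T,T'$ is $Y_i$ or $\phi(Z^i)$ with $\phi\in\mathcal B$.*

*iii. $|\mathbb P_n\rho_i\phi(Z^i)|\le\zeta$ for all $\phi\in\mathcal H_2$.*

*iv. $\mathbb P_n1\{\max_{j\in Pa(k)}|X_j|>R-1\}\le\mu+\zeta$.*

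**Proof.** By C and the exponential Markov inequality, part i fails at a given node with probability at most $2^ne^{-2n}$. The event in part iv has probability at most $\mu$, so Hoeffding's inequality gives that part.

For part ii, let $\mathfrak r(\mathcal H)=E\sup_{\phi\in\mathcal H}|\mathbb P_n\varepsilon\phi(Z^i)|$, where the $\varepsilon$ are independent random signs. The subgaussian maximal inequality gives $\mathfrak r(\mathcal H_0)\le C\sqrt{\log(2p)/n}$. Also, $\mathfrak r(\langle\mathcal H\rangle)\le B\mathfrak r(\mathcal H)$.

The contraction inequality states that $\mathfrak r(\psi\circ\mathcal H)\le2L\mathfrak r(\mathcal H)$ if $\psi$ is $L$-Lipschitz and $\psi(0)=0$ (Ledoux & Talagrand, 1991, theorem 4.12). Apply it at each layer to $\sigma-1/2$. Then apply it to the square function on $[-2,2]$, using $4TT'=(T+T')^2-(T-T')^2$. The class of products thus has complexity $O_{B,\lambda}(\sqrt{\log(2p)/n})$. Its members lie in $[0,1]$, so symmetrization and the bounded differences inequality give part ii.

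In part iii, $\rho_i\phi$ has mean zero. It is subgaussian if $\phi\in\mathcal H_0$. Otherwise, $\phi$ and $\sigma\circ f_i$ belong to $\mathcal B$, and we use part ii twice, enlarging $C_B$. A union bound completes the proof. □

We work on this event and take $C_0$ large enough that $\zeta\le\mu/(4\lambda)$. By part i and $A''\le1/4$, every atom $\phi$ satisfies

$$L_i(f+s\phi)\le L_i(f)+s\,\mathbb P_n\{(\sigma(f)-Y_i)\phi\}+Cs^2.\tag{A.3}$$

Here and below, functions at node $i$ are evaluated at $Z^i$ unless stated otherwise. In algorithm 2, we take $B\ge\Lambda+\lambda$, so that each $u_k$ is a difference of two members of $\mathcal H_2\cap\mathcal B$.

**Lemma 3.** *Under condition B, the following hold in either algorithm.*

*i. Every combination $h$ of atoms satisfies*
$$J_i(h)\ge L_i^*+2\mathbb P_n\{\sigma(h)-\pi_i\}^2+\mu|h|_1/2-\mu.$$

*ii. Suppose $W_k\supseteq S_k$ for all $k\in Ch(i)$, and the dictionary contains all atoms of $\mathcal D_i(t)$ with variables in $S_i\cup\{i\}$. Then the Lasso fit has $J_i(h)\le L_i^*+C_1\mu$, where $C_1$ depends only on $\lambda$.*

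*iii. If an atom $\phi$ has coefficient zero in a Lasso fit $h$, then $|\mathbb P_n(Y_i-\sigma(h))\phi|\le2\mu$.*

**Proof.** The difference $L_i(h)-L_i^*$ equals the sample mean of the Bernoulli divergence $\mathrm{KL}(\pi_i\|\sigma(h))$, minus $\mathbb P_n\rho_i(h-f_i)$. Pinsker's inequality bounds the first term below. By lemma 2 and equation 2.2, the second has absolute value at most $\zeta(2|h|_1+3\lambda)$. This proves part i.

At the end of descent, no step of size $n^{-2}$ gains $n^{-4}$. By equation A.3, every one-sided coordinate derivative of $J_i$ in a direction pointing into $[-2\lambda,2\lambda]$ is at least $-Cn^{-2}$. This proves part iii. Since $J_i$ is convex and its penalty is separable, it also gives

$$J_i(h)\le J_i(h')+Cn^{-2}(|h|_1+|h'|_1)\tag{A.4}$$

for every combination $h'$ with real coefficients in $[-2\lambda,2\lambda]$.

We construct $h'$ from equation 2.2. If $t\ge d_0$, keep each sigmoid as it is. Otherwise, we are in algorithm 1, and we replace each sigmoid by the sum in theorem 1 with $\epsilon=\mu$. Equation A.1 gives $R\le C\sqrt{\log(1/\mu)}$, so the required order is at most $C\log^6(1/\mu)\le t$. The error in a sigmoid belonging to child $k$ is at most 3 on the event in lemma 2.iv and at most $\mu$ off it.

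Next round all parameters inside the sigmoids toward zero to $\Gamma$. This adds a sample mean absolute error of at most $C(d+1)/n^2$, and it turns the integrals into finite combinations of ridges. These ridges are in the dictionary, because $i\in Pa(k)\subseteq W_k$ and $Pa(k)\subseteq S_i\cup\{i\}$.

The result has coefficients in $[-2\lambda,2\lambda]$, with $|h'|_1\le4\lambda$ and $\mathbb P_n|h'-f_i|\le C\mu$. The logistic loss is 1-Lipschitz and $|h|_1\le n$, so equation A.4 proves part ii. □

**Proof of Theorem 2.** Choose $c_0$ so that $(C_1+1)\mu\le\gamma/4$, and take $B\ge4/c_0$. We claim that

$$J_i(h)\le L_i^*+\gamma\quad\Longrightarrow\quad V(h)\supseteq S_i.\tag{A.5}$$

Indeed, lemma 3.i gives $|h|_1\le4/c_0$, so $\sigma\circ h\in\mathcal B$. The same inequality and lemma 2.ii give $\mathcal R_i(h)\le(\gamma+\mu)/2+4\zeta<\gamma$. By D, such a function cannot omit a neighbor.

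Call $i$ settled if $s_i\le L_i^*+\gamma/4$. Stored scores only decrease, so equation A.5 gives hypothesis i of lemma 1. Lemma 3.ii and the update rule give hypothesis ii. All nodes are therefore settled when step c begins.

If $j\in S_i$, the fit without $j$ has $J_i(h)>L_i^*+\gamma\ge s_i+3\gamma/4$, by equation A.5. If $j\notin S_i$, lemma 3.ii still applies to that fit. Since $s_i\ge L_i^*-\mu$ by lemma 3.i, we get $J_i(h)\le s_i+\gamma/4$. Hence step c returns $G$. □

We turn to algorithm 2. The next lemma takes the place of a restricted eigenvalue assumption.

**Lemma 4.** *Assume A, and either B or equation 3.1 with $K=\emptyset$.*

*i. Every square integrable $T$ satisfies $\sum_j(E\rho_jT)^2\le C\,ET^2$.*

*ii. There is $c_*>0$, depending only on $\lambda$, with the following property. If $j\ne i$, $\mathcal R_i(f)\le c_*$, and $|D_jf-a|\le\ell$ everywhere for some $|a|\le2\lambda$, then*
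$$c|a|-\ell\le|E\rho_j\sigma(f(Z^i))|\le|a|+\ell.$$

*iii. $\Delta_i(M)\ge c\sum_{j\in M}(E\rho_i\rho_j)^2$. Moreover, $|E\rho_i\rho_j|\ge c|\theta_{ij}|$ for $j\notin U_i\cup\{i\}$.*

**Proof.** Put $v_j=\pi_j(1-\pi_j)$ and $Z^{ij}=X-Y_ie_i-Y_je_j$. Conditioning on $\mathcal G_j$ gives

$$E\rho_j\phi(Z^i)=E\{v_j\,D_j\phi(Z^{ij})\},\qquad j\ne i.\tag{A.6}$$

Also, $E\rho_i\rho_j=-E\rho_j\pi_i$. One of $Z^{ij}$ and $Z^{ij}+e_j$ equals $Z^i$. Taking $\phi=\sigma\circ f_i$ and expanding $\sigma$ about $f_i(Z^i)$ therefore yields

$$|E\rho_i\rho_j+\theta_{ij}Ev_iv_j|\le\theta_{ij}^2+\ell_{ij},\qquad i\ne j.$$

The matrix $(\theta_{ij}Ev_iv_j)$ equals $E\{\operatorname{diag}(v)\Theta\operatorname{diag}(v)\}$ and has operator norm at most $\lambda$. Its sum with $E\rho\rho^T$ is symmetric and has absolute row sums at most $C$. Thus $\|E\rho\rho^T\|_{\rm op}\le C$, and part i follows by duality.

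For part ii, write $D_j(\sigma\circ f)(Z^{ij})=\chi D_jf(Z^{ij})$. Here $\chi\in(0,1/4]$ is the average of $\sigma'$ between the two values of $f$. Equation A.6 gives the upper bound, and it gives the lower bound $|a|Ev_j\chi-\ell$.

We may assume $\ell<|a|$, so that $|D_jf|\le4\lambda$. Since $|(\log\sigma')'|\le1$, we have $\chi\ge e^{-4\lambda}\sigma'(f(Z^i))$. Since $\sigma'=\sigma(1-\sigma)$,

$$Ev_j\sigma'(f(Z^i))\ge Ev_iv_j-\sqrt{\mathcal R_i(f)}.$$

Finally, $\sigma'(u)\ge e^{-|u|}/4$ and $E|f_i(Z^i)|\le C$ for every $i$. Jensen's inequality gives $Ev_iv_j\ge c$, which proves part ii for small $c_*$.

For part iii, apply part i to $T=\pi_i-E(\pi_i\mid Z^i_{-M})$. The subtracted term is $\mathcal G_j$-measurable for $j\in M$, so $E\rho_jT=-E\rho_i\rho_j$. The last assertion is part ii with $f=f_i$ and $\ell=0$. □

For a model $f$ at node $i$, let $m=|S_i\setminus S(f)|$ and $m'=|S(f)\setminus S_i|$. Put

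$$\xi=\frac{\log p+(d+q+1)\log n}{n},\qquad Q_i^*=L_i^*+\tau|S_i|.$$

The choice of $C_0$ makes $\xi/\tau$ as small as needed. The next proof uses the standard likelihood ratio argument (see Barron & Cover, 1991).

**Lemma 5.** *With probability at least $1-1/(2np)$, all nodes $i$ and all models with $|S(f)|\le n$ satisfy*

$$L_i(f)-L_i^*\ge\mathcal R_i(f)-C\xi(m'+1).\tag{A.7}$$

*On this event, $Q_i(f)<Q_i^*+\tau/2$ implies $S(f)=S_i$ and $\mathcal R_i(f)\le\tau$. Under B, it also implies $\|a\|_1\le\Lambda$, for a constant $\Lambda$ depending only on $\lambda$.*

**Proof.** For $x,y\in[0,1]$, we have $\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-(x-y)^2/2$. Thus, for fixed $f$,

$$E\exp\{-n(L_i(f)-L_i^*)/2\}\le\exp\{-n\mathcal R_i(f)/2\}.$$

So $L_i(f)-L_i^*<\mathcal R_i(f)-2s/n$ has probability at most $e^{-s}$. There are at most $p^{m'}$ choices for the false variables. Given them, there are at most $n^{C(d+q+m'+1)}$ choices for the offset and coefficients. A union bound with $s=Cn\xi(m'+1)$ proves equation A.7.

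By D′, $\mathcal R_i(f)\ge m\gamma\ge2m\tau$. Therefore

$$Q_i(f)-Q_i^*\ge\tau(m+m')-C\xi(m'+1),$$

which is at least $\tau/2$ unless $m=m'=0$. If $Q_i(f)<Q_i^*+\tau/2$, we thus have $S(f)=S_i$, and equation A.7 gives $\mathcal R_i(f)\le\tau$.

For the last claim, put $\ell_j'=\sum_l|w_{li}'w_{lj}'|$. Then $|D_jf-a_j|\le\ell_j'$ and $\sum_j\ell_j'\le\lambda^2$. Since $\tau\le c_*$, lemma 4.ii applies to both $f$ and $f_i$. With $T=\sigma(f)-\pi_i$, it gives

$$c|a_j|\le|E\rho_jT|+|\theta_{ij}|+\ell_{ij}+\ell_j',\qquad j\in S_i.$$

By lemma 4.i, the first terms sum to at most $C\sqrt{|S_i|\tau}$. This is at most $C$, because $|S_i|\gamma\le\Delta_i(S_i)\le1$. The other terms have bounded sums, and $|a_0|,|a_i|\le2\lambda$. □

We now work on this event too, and call node $i$ settled if $Q_i(\hat f_i)<Q_i^*+\tau/2$. Let $\bar g_i$ be the offset with triples $(Pa(k),b_k,w_k)$ for $k\in Ch(i)$, rounded toward zero and listed from the last child to the first.

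**Lemma 6.** *Descent with the offset $\bar g_i$ returns a model with $Q_i(f)\le Q_i^*+C/n$.*

**Proof.** Let $a^*$ be the intercept and linear coefficients in equation 2.2. Put $M=S_i\setminus S(f)$ and $N=\sum_{j\in M}\theta_{ij}^2$. Since $U_i\subseteq S(f)$, equation A.1 applies throughout $M$. Let $\partial_j$ be the derivative of $L_i$ with respect to $a_j$ at $f$. Termination of descent and equation A.3 have three consequences.

1. For $j\in S(f)\cup\{0,i\}$, changing $a_j$ cannot increase the penalty. A step of size $n^{-2}$ in the direction of $a_j^*$ shows that $\partial_j(a_j-a_j^*)\le Cn^{-2}$.
2. For $j\in M$, a step of size between $\sqrt\tau/2$ and $\sqrt\tau$ shows that $|\partial_j|\le C\sqrt\tau$.
3. For $j\in S(f)\setminus S_i$, we have $|a_j|\ge c\sqrt\tau$. This is clear if $|a_j|\ge1$. Otherwise, steps in both directions give $|\partial_j|\le Cn^{-2}$. Setting $a_j$ to zero saves $\tau$ in penalty, so $Ca_j^2\ge\tau-Cn^{-2}$.

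Rounding the offset changes the loss by at most $Cq/n^2$. Convexity and the first two facts therefore give

$$L_i(f)-L_i^*\le C/n+C\sqrt\tau\sum_{j\in M}|\theta_{ij}|\le C/n+C\sqrt{c_0}\,N.\tag{A.8}$$

By lemma 4.iii, $\mathcal R_i(f)\ge\Delta_i(M)\ge cN$. We also have $\mathcal R_i(f)\ge cm'\tau$. If $\mathcal R_i(f)>c_*$, this follows from equation A.2. Otherwise, each false variable has $D_jf=a_j$ and $E\rho_j\pi_i=0$. Lemma 4.ii and the third fact give $|E\rho_j(\sigma(f)-\pi_i)|\ge c\sqrt\tau$, and we apply lemma 4.i.

Combining these bounds with equations A.7 and A.8 yields

$$c(N+m'\tau)\le C\sqrt{c_0}\,N+C\xi(m'+1).$$

For small $c_0$, the first term on the right can be absorbed. Since $N\ge m\tau/\lambda^2$ and $\xi/\tau$ is small, we obtain $m=m'=0$. Equation A.8 completes the proof. □

It remains to show that this offset is tried. The atom $u_k$ lets a settled child make itself visible to its parent, even when their coupling is only of order $\sqrt\gamma$.

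**Lemma 7.** *Assume B. If all nodes of $Ch(i)$ are settled at a visit to $i$, then $\bar g_i$ is reachable from $V(h)$.*

**Proof.** By lemma 3, $|h|_1\le2(C_1+1)$. Taking $B\ge4(C_1+1)$, we have $\sigma\circ h\in\mathcal B$ and $E|h(Z^i)|\le C$. Expectations in this proof are over a fresh observation, with the fitted functions held fixed.

We first show that $Ch(i)\setminus U_i\subseteq V(h)$. Suppose that $k\in Ch(i)\setminus U_i$ is missing from $V(h)$. By lemma 5, $u_k$ is in the dictionary, and its coefficient must be zero. Lemmas 3.iii and 2.ii give

$$|E(Y_i-\sigma(h))u_k|\le3\sqrt\tau.\tag{A.9}$$

Let $\psi=\sigma\circ\hat f_k-\sigma\circ f_k$. The vector $Z^{ik}$ is $\mathcal G_i$-measurable and equals $Z^k$ when $Y_i=0$. Hence

$$E\{\psi(Z^{ik})^2(1-\pi_i)\}=E\{\psi(Z^k)^2(1-Y_i)\}\le\tau.$$

By B and C, $E(1-\pi_i)^{-1}=1+Ee^{f_i(Z^i)}\le C$. The Cauchy-Schwarz inequality gives $E|\psi(Z^{ik})|\le C\sqrt\tau$. Thus equation A.9 holds, with bound $C\sqrt\tau$, when $u_k$ is replaced by $u^*=X_k-\sigma(f_k(Z^{ik}))$.

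Since $k\notin U_i$, we also have $i\notin U_k$, so $f_k$ is linear in $z_i$. Therefore

$$u^*=\rho_k+Y_i\{\sigma(f_k(Z^k))-\sigma(f_k(Z^k)-\theta_{ik})\}.$$

As $h$ omits $z_k$, the variable $Y_i-\sigma(h)$ is $\mathcal G_k$-measurable and hence orthogonal to $\rho_k$. The expression in braces always has the sign of $\theta_{ik}$. It follows that

$$|E(Y_i-\sigma(h))u^*|\ge c|\theta_{ik}|\,E\big\{Y_ie^{-|h(Z^i)|-|f_k(Z^k)|}\big\}\ge c'\sqrt\gamma,$$

where $c'>0$ depends only on $\lambda$. The last step uses equation A.1, the bound $P(Y_i=1)\ge Ev_i\ge c$, and Jensen's inequality conditional on $Y_i=1$. For small $c_0$, this contradicts the upper bound $C\sqrt\tau$.

Now take any $k\in Ch(i)$. We have $Pa(k)\subseteq W_k$. Either $k\in V(h)$, or $k\in U_i$. In the second case, $k\in Pa(l)$ for a later child $l$ of $i$, whose triple comes earlier in the list. This is the definition of reachability. □

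**Proof of Theorem 3.** The events in lemmas 2 and 5 hold together with probability at least $1-1/(np)$. Scores only decrease, so lemma 5 gives hypothesis i of lemma 1. If all nodes of $Ch(i)$ are settled, lemmas 6 and 7 show that a visit to $i$ ends with

$$Q_i(\hat f_i)\le Q_i^*+C/n+\tau/4<Q_i^*+\tau/2.$$

This is hypothesis ii. All nodes are therefore settled at termination, and $W_i=S_i$ by lemma 5.

If $K=\emptyset$, the only offset is empty and is always reachable. The argument then needs only lemmas 1, 2.i, 4, and 6, and lemma 5 without its last claim. These hold under equation 3.1. □

## References

Barik, A., & Honorio, J. (2018). Learning discrete Bayesian networks in polynomial time and sample complexity. arXiv:1803.04087.

Barron, A., & Cover, T. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory, 37*, 1034–1054.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *Proceedings of STOC*.

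Ceylan, C., & Gutmann, M. (2018). Conditional noise-contrastive estimation of unnormalised models. In *Proceedings of ICML*.

Chandrasekaran, G., & Klivans, A. (2024). Learning the Sherrington-Kirkpatrick model even at low temperature. arXiv:2411.11174.

Deng, C., Lee, I., & Aragam, B. (2026). Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667.

Ehlich, H., & Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift, 86*, 41–44.

Gao, M., & Aragam, B. (2021). Efficient Bayesian network structure learning via local Markov boundary search. arXiv:2110.06082.

Ghoshal, A., & Honorio, J. (2017). Information-theoretic limits of Bayesian network structure learning. In *Proceedings of AISTATS*.

Ghoshal, A., & Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. In *Proceedings of AISTATS*.

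Hamilton, L., Koehler, F., & Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. In *Advances in Neural Information Processing Systems, 30*.

Jalali, A., Johnson, C., & Ravikumar, P. (2011). On learning discrete graphical models using greedy methods. arXiv:1107.3258.

Kalisch, M., & Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research, 8*, 613–636.

Klivans, A., & Meka, R. (2017). Learning graphical models using multiplicative weights. In *Proceedings of FOCS*.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Lee, J., & Hastie, T. (2015). Learning the structure of mixed graphical models. *Journal of Computational and Graphical Statistics, 24*, 230–253.

Lee, L. K., Krishnamoorthy, R., & Piatkowski, N. (2026). High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357.

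Low, G. H., Kliuchnikov, V., & Wiebe, N. (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Shen, X., Pan, W., & Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. *Journal of the American Statistical Association, 107*, 223–232.

Trefethen, L. N. (2013). *Approximation theory and approximation practice*. SIAM.

Wu, S., Sanghavi, S., & Dimakis, A. (2019). Sparse logistic regression learns all discrete pairwise graphical models. In *Advances in Neural Information Processing Systems, 32*.

Xu, S., Jia, B., & Liang, F. (2019). Learning moral graphs in construction of high-dimensional Bayesian networks for mixed data. *Neural Computation, 31*(6), 1183–1214.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory, 57*, 4689–4708.
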